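# The Topology of the Value Function Set in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite discounted partially observable Markov decision process (POMDP) with $n$ states, the value functions of memoryless stochastic policies form a semi-algebraic subset of $\mathbb R^n$. We ask how much more regularity can be claimed. We show that this set is always contractible and is a decreasing intersection of balls. For any fixed observation kernel, it is a closed $n$-ball for generic transitions and rewards if and only if there are at least $n+\ell$ actions, where $\ell$ is the largest number of states that share an observation distribution. With two actions, the failure can be arbitrarily complicated. For $n\ge3$ and every nonempty compact polyhedron $X\subset\mathbb R^{n-2}$, we construct an open set of $n$-state POMDPs, with sufficiently many observations, in which the interior of the value set is homotopy equivalent to the disjoint union of $X$ and a point. The dimension $n-2$ is optimal. Under full observability, the Betti numbers of the interior are bounded in terms of $n$ alone.

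## 1. Introduction

A memoryless policy in a POMDP assigns a distribution over actions to each observation. Its value function records the expected discounted reward from each initial state. Policy optimization maximizes a linear function over the set $\mathcal V$ of all these vectors, so the shape of $\mathcal V$ is basic information about the problem.

For fully observable Markov decision processes (MDPs), $\mathcal V$ is a finite union of convex polytopes (Dadashi et al., 2019). For POMDPs, Anderson & Montúfar (2026) describe it by explicit polynomial equations and inequalities, and exhibit curved boundaries. Semi-algebraicity alone says little about shape, since every finite simplicial complex is semi-algebraic. Their description leaves open whether $\mathcal V$ can have holes, and whether it is typically a deformed copy of a convex body.

In this work we strengthen the description in this direction, and give a lower bound and a family of examples that show where the strengthening must stop.

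### 1.1 Contributions

Throughout, policies are memoryless and rewards are discounted. There are $n$ states and $k$ actions.

- For every POMDP, $\mathcal V$ is contractible, and the vectors with minimal Bellman residual at most $\delta$ form a ball for every $\delta>0$ (Theorem 3.4).

- For every observation kernel, $\mathcal V$ is an $n$-ball for generic transitions and rewards if $k\ge n+\ell$. Here $\ell$ is the largest number of states with the same observation distribution. For every smaller $k$, the conclusion fails on a nonempty open set of transitions and rewards (Theorem 4.2).

- With two actions, $n\ge3$ states and enough observations, the interior of $\mathcal V$ has the homotopy type of any prescribed nonempty compact polyhedron in $\mathbb R^{n-2}$, together with one extra contractible component. These examples survive all small perturbations of the model (Theorem 5.1).

- The dimension $n-2$ cannot be increased, and the examples require partial observability. For $n\geq 3$, the Betti number $b_{n-2}$ of the interior is bounded in terms of $n$ for every POMDP, and all its Betti numbers are so bounded for MDPs (Proposition 5.2).

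### 1.2 Related Works

Dadashi et al. (2019) showed that the value set of an MDP is compact and connected, and observed that it can be self-intersecting. Wang et al. (2022) decomposed ordinary and robust value sets state by state. Müller & Montúfar (2022) proved that the value set of a POMDP is semi-algebraic. Under a positivity assumption, they also showed that the set of state-action frequencies has the face structure of the effective policy polytope. The map to value functions can collapse positive-dimensional sets of effective policies, so that result does not transfer to $\mathcal V$.

The closest work is Anderson & Montúfar (2026), from which we take two ideas. One is that the Bellman equation at a fixed candidate value function is a linear feasibility problem in the policy. The other, which they adapt from Hladík (2012), is to test feasibility by piecewise linear inequalities indexed by a dual vector. We derive the forms that we need directly. To our knowledge, the threshold above is new even for MDPs.

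Alefeld et al. (1998) realized arbitrary semi-algebraic sets as projections of solution sets of interval systems with dependent coefficients. Our examples involve no projection, and their dimension is fixed in advance.

Several of our techniques have precedents. Galashin et al. (2022) used contractive flows to prove that certain semi-algebraic sets are balls. Our genericity argument is a variant of the nonsmooth Sard theorem of Bolte et al. (2007). Encoding a subset of $\mathbb R^d$ by intersecting a convex body with a paraboloid is a standard device from the theory of power diagrams.

## 2. Preliminaries

### 2.1 Markov Decision Processes

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, with $|\mathcal S|=n$ and $|\mathcal A|=k$. It has transitions $\alpha(s'|s,a)$, an observation kernel $\beta(o|s)$, rewards $r(s,a)$ and a discount factor $\gamma\in(0,1)$. It is *fully observable* if $\beta$ is deterministic and injective.

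Let $\Pi=\Delta_{\mathcal A}^{\mathcal O}$ be the polytope of policies. A policy is *fully mixed* if all its entries are positive. The effective policy $\tau(a|s)=\sum_o\beta(o|s)\pi(a|o)$ determines a transition matrix $P^\pi$ and a reward vector $r^\pi$, both affine in $\pi$. We write
$$A_\pi=I-\gamma P^\pi,\qquad V^\pi=A_\pi^{-1}r^\pi,\qquad \mathcal V=\{V^\pi:\pi\in\Pi\}.$$

For $x\in\mathbb R^n$, let $Q_a(x)_s=r(s,a)+\gamma\sum_{s'}\alpha(s'|s,a)x_{s'}$. Define the Bellman residual, the polytope of residuals, and its support function by
$$R(x,\pi)=r^\pi-A_\pi x,\qquad Z(x)=R(x,\Pi),\qquad h(x,y)=\max_{\pi\in\Pi}y^\top R(x,\pi).$$
Then $x\in\mathcal V$ if and only if $0\in Z(x)$. The direction space of $Z(x)$ is spanned by the vectors
$$\big(\beta(o|s)\,(Q_a(x)_s-Q_{a'}(x)_s)\big)_{s\in\mathcal S},\qquad o\in\mathcal O,\ a,a'\in\mathcal A.\tag{1}$$
Since $P^\pi$ is stochastic, all $y\in\mathbb R^n$ and $\pi\in\Pi$ satisfy
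$$y^\top A_\pi\operatorname{sgn}(y)\ge(1-\gamma)\|y\|_1.\tag{2}$$

### 2.2 Topological Tools

The norm $\|\cdot\|$ is Euclidean, and $\simeq$ denotes homotopy equivalence. A *standard ball* is the image of the closed unit ball under a homeomorphism of $\mathbb R^n$.

For fixed $\beta$ and $\gamma$, a property is *generic* if it holds for all $\theta=(\alpha,r)$ outside a semi-algebraic set of lower dimension. We use basic semi-algebraic geometry as in Bochnak et al. (1998), and two facts about convex fibers.

**(F1)** If $\Omega\subset\mathbb R^p\times\mathbb R^q$ is open and its fibers over $\mathbb R^p$ are convex, then $\Omega$ is homotopy equivalent to its projection to $\mathbb R^p$. Indeed, a partition of unity gives a section, and straight lines retract $\Omega$ onto it.

**(F2)** Let $f:K\to L$ be a continuous surjection of compact semi-algebraic sets with convex fibers. Then $f^{-1}(U)\to U$ is a homotopy equivalence for every relatively open $U\subseteq L$. This is a special case of the theorem on cell-like maps of Lacher (1969).

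## 3. Feasible Value Functions as a Limit of Balls

### 3.1 Interior Points and Punctures

We first read two topological properties of $\mathcal V$ from the polytope $Z(x)$.

**Lemma 3.1.** *A vector $x$ is in $\operatorname{int}\mathcal V$ if and only if $0\in\operatorname{int}Z(x)$, that is, if and only if $h(x,y)>0$ for all $y\ne0$.*

*Proof.* The last condition is open in $x$ and implies feasibility. Conversely, suppose $h(x,y)\le0$ with $y\neq0$. By (2), $h(x+t\operatorname{sgn}(y),y)<0$ for all $t>0$, so these points are infeasible. ∎

**Lemma 3.2.** *The set $\mathcal V$ is contractible, and $\mathcal V\setminus\{x\}\simeq Z(x)\setminus\{0\}$ for every $x\in\mathcal V$.*

*Proof.* The fiber of $\pi\mapsto V^\pi$ over $x$ is the convex set $F=\{\pi:R(x,\pi)=0\}$. By (F2), $\mathcal V\simeq\Pi$ and $\mathcal V\setminus\{x\}\simeq\Pi\setminus F$. Applying (F2) to the affine map $R(x,\cdot)$ gives $\Pi\setminus F\simeq Z(x)\setminus\{0\}$. ∎

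### 3.2 Outward Directions

Let $\operatorname{res}(x)=\min_\pi\|R(x,\pi)\|$. A *contact* at $x$ is a pair $(y,\pi)$ such that
$$\|y\|=1,\qquad R(x,\pi)=-\operatorname{res}(x)\,y,\qquad h(x,y)=-\operatorname{res}(x).$$
Interior points of $\mathcal V$ have no contacts. At $x\notin\mathcal V$, contacts exist and all have the same $y$, because $Z(x)$ has a unique point nearest to the origin.

A vector $v$ is *outward* at $x$ if $y^\top A_\pi v>0$ for every contact at $x$. By (2), every $x\notin\mathcal V$ has an outward vector. Only boundary points can lack one.

**Proposition 3.3.** *If every point of $\mathcal V$ has an outward vector, then $\mathcal V$ is a standard ball. The same holds when $\{(P^\pi,r^\pi):\pi\in\Pi\}$ is replaced by any nonempty compact convex family of stochastic matrices and reward vectors.*

*Proof.* See Appendix A. ∎

**Theorem 3.4 (Value sets are limits of balls).** *For every POMDP, $\mathcal V$ is contractible, and $\mathcal V_\delta=\{x:\operatorname{res}(x)\le\delta\}$ is a standard ball for every $\delta>0$. In particular, $\mathbb R^n\setminus\mathcal V$ is homeomorphic to $\mathbb R^n\setminus\{0\}$.*

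*Proof.* Contractibility is part of Lemma 3.2.

The set $\mathcal V_\delta$ is the value set of the convex family $(P^\pi,r^\pi+e)$ with $\|e\|\le\delta$. A contact for this family at $x\in\mathcal V_\delta$ satisfies $\|R(x,\pi)\|\le\delta$ and $h(x,y)\le-\delta$. Hence $-\delta y$ is the point of $Z(x)$ nearest to the origin, so $y$ is determined by $x$. By (2), $\operatorname{sgn}(y)$ is outward, and Proposition 3.3 applies.

Finally, $\mathcal V=\bigcap_\delta\mathcal V_\delta$, and $\mathcal V_{\delta'}\subset\operatorname{int}\mathcal V_\delta$ for $\delta'<\delta$. The complement of such a nested intersection of balls is homeomorphic to the complement of a point (Brown, 1960). ∎

## 4. A Sharp Threshold for the Value Set to Be a Ball

We now ask when one can take $\delta=0$ in Theorem 3.4.

Differentiating the Bellman equation shows that the rank of $\pi\mapsto V^\pi$ at $\pi$ equals $\dim Z(V^\pi)$. We call $\pi$ *singular* if this rank is less than $n$.

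**Theorem 4.1 (Criterion).** *Fix $\beta$ and $\gamma$.*

1. *If some fully mixed policy is singular, then $\mathcal V$ is not homeomorphic to a closed $n$-ball.*
2. *For generic $(\alpha,r)$, if no fully mixed policy is singular, then $\mathcal V$ is a standard ball.*

*Proof.* Let $\pi$ be fully mixed and singular, and put $x=V^\pi$. Then $0$ is in the relative interior of $Z(x)$, which has dimension $c<n$. Lemma 3.2 gives $\mathcal V\setminus\{x\}\simeq S^{c-1}$, where $S^{-1}=\emptyset$. A closed $n$-ball with one point removed is either contractible or homotopy equivalent to $S^{n-1}$. This proves the first part. The second is proved in Appendix B.1. ∎

Let $\ell(\beta)$ be the largest number of states $s$ with the same distribution $\beta(\cdot|s)$.

**Theorem 4.2 (Threshold).** *Fix any observation kernel $\beta$ and any $\gamma\in(0,1)$.*

1. *If $k\ge n+\ell(\beta)$, then $\mathcal V$ is a standard ball for generic $(\alpha,r)$.*
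2. *If $k<n+\ell(\beta)$, there is a nonempty open set of $(\alpha,r)$ for which $\mathcal V$ is not homeomorphic to a closed $n$-ball.*

*Proof.* See Appendices B.2 and B.3. ∎

*Remark 4.3.* The lower bound is not merely a statement about the dimension of $\mathcal V$. Suppose $k\ge n+1$, or $k\ge2$ and $\operatorname{rank}\beta=n$. Choose rewards that average to zero over the actions at each state, so that the uniform policy has value $0$. They can be chosen so that the vectors (1) span $\mathbb R^n$ at $x=0$. The uniform policy is then nonsingular for one parameter, and hence for generic parameters. In these cases the counterexamples can be taken with nonempty interior.

## 5. The Interior of the Value Set

Theorem 3.4 says that $\mathcal V$ has the complement of a point. Its interior is far less constrained.

**Theorem 5.1 (Universality with two actions).** *Let $n\ge3$ and $\gamma\in(0,1)$, and let $X\subset\mathbb R^{n-2}$ be a nonempty compact polyhedron, not necessarily convex or connected. There are a finite set $\mathcal O$ and a nonempty open set of parameters $(\alpha,\beta,r)$, with $n$ states and two actions, on which*
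$$\operatorname{int}\mathcal V\simeq X\sqcup\{\mathrm{pt}\}.$$

*Proof.* See Appendix C. ∎

With two actions, the effective policies form a zonotope, and $\mathcal V$ is pinched wherever the two actions tie at some state. The proof makes the tie locus close to a paraboloid, and designs a zonotope that protrudes through it in the shape of $X$.

The next result shows that neither the dimension nor the partial observability can be dispensed with.

**Proposition 5.2.** *Let $n\ge3$.*

1. *For every POMDP, $H_j(\operatorname{int}\mathcal V)=0$ for $j\ge n-1$, and*
$$b_{n-2}(\operatorname{int}\mathcal V)\le n(2n-1)^{n-2}.$$
2. *For every fully observable MDP, the Betti numbers of $\operatorname{int}\mathcal V$ sum to at most $4^n$.*

*Proof.* (1) We have $Z(x+c\mathbf 1)=Z(x)-(1-\gamma)c\mathbf 1$. By Lemma 3.1, each line parallel to $\mathbf 1$ meets $\operatorname{int}\mathcal V$ in an interval. By (F1), $\operatorname{int}\mathcal V$ is homotopy equivalent to its image $U$ in $\mathbb R^n/\mathbb R\mathbf 1\cong\mathbb R^{n-1}$. The set $U$ is bounded, open and semi-algebraic. This gives the vanishing statement. By Alexander duality, $b_{n-2}(U)$ is the number of bounded components of the complement of $U$.

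The class of $x$ lies outside $U$ exactly when the line $\mathbb R\mathbf 1$ misses $\operatorname{int}Z(x)$. This happens exactly when one of the following holds:

- $\dim Z(x)<n$;
- $h(x,y)\le0$ for some nonzero $y\perp\mathbf 1$.

In the second case, (2) shows that the whole ray $x+t\operatorname{sgn}(y)$, $t\ge0$, projects outside $U$. Its projection is unbounded, because $y$ has entries of both signs. Every bounded component of the complement is therefore a component of the set $\{\dim Z(x)<n\}\subset\mathbb R^{n-1}$.

This set is defined by the $n\times n$ minors of the vectors (1), which have degree at most $n$. A subset of $\mathbb R^N$ defined by equations of degree at most $D$ has at most $D(2D-1)^{N-1}$ components (Milnor, 1964). This gives the bound.

(2) In an MDP, $Z(x)$ is a product of intervals. By Lemma 3.1, $\mathbb R^n\setminus\operatorname{int}\mathcal V$ is the union of the $2n$ convex polyhedra
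$$\{x_s\ge\max_aQ_a(x)_s\},\qquad\{x_s\le\min_aQ_a(x)_s\},\qquad s\in\mathcal S.$$
By the nerve theorem, its reduced Betti numbers sum to at most $4^n-2$. Adding the point at infinity attaches one $n$-cell, which increases this sum by at most one. Alexander duality gives the claim. ∎

A bouquet of arbitrarily many $(n-2)$-spheres embeds in $\mathbb R^{n-1}$. Hence Theorem 5.1 becomes false if $\mathbb R^{n-2}$ is replaced by $\mathbb R^{n-1}$.

## 6. Implications and Examples

**Thresholds for common sensors.** Theorem 4.2 gives the following values.

| Observation kernel | Fewest actions for a generic $n$-ball |
|---|---|
| Fully observable | $n+1$ |
| Noisy, with pairwise distinct rows | $n+1$ |
| State aggregation, with largest class of size $\ell$ | $n+\ell$ |
| Blind controller | $2n$ |

The amount of noise plays no role, and only exact coincidences among the rows of $\beta$ matter. The numerical examples of Anderson & Montúfar (2026) all have $k\le n$, so they lie below the threshold. Being a ball does not imply convexity, and we make no claim about local optima above the threshold.

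**Robustly attainable values.** Adding a state-dependent vector $e$ to the rewards translates $Z(x)$ by $e$. By Lemma 3.1, $\operatorname{int}\mathcal V$ consists exactly of the value functions that remain attainable under every sufficiently small change of this kind. Theorem 5.1 thus describes the robustly attainable values.

**Small state spaces.** With three states and two actions, the interior can have arbitrarily many components. With four states, it can have arbitrarily many independent loops. With seven states, one of its components can have any finitely presented fundamental group, since every finite 2-complex embeds in $\mathbb R^5$. In all these examples $\mathcal V$ itself is contractible.

## 7. Conclusion

The semi-algebraic description of POMDP value sets can always be strengthened to contractibility and approximation by balls. It can be strengthened to a generic $n$-ball theorem exactly when $k\ge n+\ell(\beta)$. With two actions and at least three states, no bound in terms of $n$ holds for the topology of the interior, even on open sets of models.

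Some questions remain. We prove sufficiency in Theorem 4.1 only for generic parameters, and do not know whether it holds for all of them. Theorem 5.1 gives no bound on the number of observations needed for a given polyhedron. We have not treated policies with memory or average rewards.

## Appendix A. Proof of Proposition 3.3

This proof and that of Lemma 3.1 use only that the family is compact and convex with stochastic matrices. They therefore cover the general statement.

**Step 1: An outward vector field.** The set of triples $(x,y,\pi)$ with $(y,\pi)$ a contact at $x$ is closed, and $(y,\pi)$ ranges in a compact set. A vector that is outward at $x$ is therefore outward at all nearby points.

We have $\operatorname{res}(x)\to\infty$ as $\|x\|\to\infty$, and every contact satisfies
$$y^\top A_\pi x=y^\top r^\pi+\operatorname{res}(x).$$
So $x$ is outward at $x$ when $\|x\|$ is large.

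A partition of unity now gives a smooth field $\xi$ that is outward everywhere, with $\xi(x)=x$ outside the interior of a large closed ball $B$ centered at $0$. We take $\mathcal V\subset\operatorname{int}B$. By compactness there is $c>0$ with $y^\top A_\pi\xi(x)\ge c$ for all contacts at points of $B$. Let $\Phi_t$ be the flow of $-\xi$. It is complete, and $B$ is forward invariant.

**Step 2: The residual decreases.** Let $x\in B\setminus\mathcal V$, with contact $(y,\pi)$. For small $t>0$,
$$\operatorname{res}(\Phi_tx)\le\big\|-\operatorname{res}(x)y+tA_\pi\xi(x)+O(t^2)\big\|\le\operatorname{res}(x)-ct+O(t^2).$$
Thus the residual decreases at rate at least $c$ in $B\setminus\mathcal V$. Every trajectory in this set reaches $\mathcal V$ in finite forward time.

**Step 3: The flow enters the interior.** Let $x=V^\pi$. We claim that $\Phi_tx\in\operatorname{int}\mathcal V$ for all small $t>0$. Otherwise Lemma 3.1 gives $t_j\downarrow0$ and unit vectors $y_j\to y$ with $h(\Phi_{t_j}x,y_j)\le0$. Then
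$$0\ge y_j^\top R(\Phi_{t_j}x,\pi)=t_j\,y_j^\top A_\pi\xi(x)+O(t_j^2).$$
In the limit, $(y,\pi)$ is a contact at $x$ with $y^\top A_\pi\xi(x)\le0$, a contradiction.

Since $\mathcal V$ is closed, it is forward invariant. Since each $\Phi_t$ is a homeomorphism, so is $\operatorname{int}\mathcal V$. Hence $\Phi_t(\mathcal V)\subset\operatorname{int}\mathcal V$ for all $t>0$.

**Step 4: Straightening.** The trajectory of each $z\in\partial B$ meets $\partial\mathcal V$ at exactly one time $T(z)>0$. It lies outside $\mathcal V$ before this time and in the interior afterwards, so $T$ is continuous. By Steps 2 and 3, the backward trajectory of every point of $B\setminus\mathcal V$ leaves $B$.

The map $(z,t)\mapsto\Phi_tz$ is a homeomorphism from $\partial B\times\mathbb R$ onto an open subset of $\mathbb R^n$. In these coordinates,
$$\mathbb R^n\setminus\mathcal V=\{t<T(z)\},\qquad\mathbb R^n\setminus B=\{t<0\}.$$
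Reparametrize each trajectory piecewise linearly, sending $T(z)$ to $0$ and fixing all $t\notin(-1,\max T+1)$. Extended by the identity, this is a homeomorphism of $\mathbb R^n$ that maps $\mathcal V$ onto $B$. ∎

## Appendix B. Proofs of Results in Section 4

### B.1 Proof of Theorem 4.1(2)

Let $\pi_0$ be the uniform policy, and put $\pi^\lambda=\lambda\pi+(1-\lambda)\pi_0$ for $\lambda\in(0,1)$. Given $\theta=(\alpha,r)$, define $\theta_\lambda$ by replacing each transition row and reward by $\lambda$ times itself plus $1-\lambda$ times its average over actions. The residual of $\pi$ under $\theta_\lambda$ is $R(x,\pi^\lambda)$.

**Claim.** If $\theta$ has no fully mixed singular policy, then for all but finitely many $\lambda$, every point of the value set of $\theta_\lambda$ has an outward vector.

Suppose that a feasible $x$ has no outward vector for $\theta_\lambda$. By separation and Carathéodory's theorem, there are contacts $(y_i,\pi_i)$ and convex weights $\mu_i$, for $0\le i\le n$ (we write $\hat\pi_i$ for these policies, to keep them distinct from the uniform one), such that
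$$\sum_i\mu_i\,y_i^\top A_{\hat\pi_i^\lambda}=0.\tag{3}$$
These conditions are semi-algebraic. If they are solvable for infinitely many $\lambda$, then semi-algebraic choice gives solutions that are $C^1$ in $\lambda$ on some interval.

Fix $\lambda_0$ in this interval, and freeze the policy $\hat\pi_i=\hat\pi_i(\lambda_0)$. The function
$$\lambda\mapsto y_i(\lambda)^\top R\big(x(\lambda),\hat\pi_i^{\lambda}\big)$$
is nonpositive, and its second factor vanishes at $\lambda_0$. Its derivative at $\lambda_0$ is therefore zero. At $\lambda=\lambda_0$ this gives
$$y_i^\top A_{\hat\pi_i^\lambda}\,x'=y_i^\top\big(R(x,\hat\pi_i)-R(x,\pi_0)\big)=-\frac1\lambda\,y_i^\top R(x,\pi_0),$$
where the last step uses $\lambda R(x,\hat\pi_i)+(1-\lambda)R(x,\pi_0)=0$.

The policy $\hat\pi_i^\lambda$ is fully mixed, hence nonsingular for $\theta$, so $Z(x)$ is full-dimensional. The residual polytope of $\theta_\lambda$ is a homothetic copy of $Z(x)$. It contains $R(x,\pi_0)$ in its interior and lies in the halfspace $\{z:y_i^\top z\le0\}$. Hence $y_i^\top R(x,\pi_0)<0$, and so $y_i^\top A_{\hat\pi_i^\lambda}x'>0$ for every $i$. This contradicts (3) and proves the claim.

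Let $\mathcal B$ be the semi-algebraic set of $\theta$ that have no fully mixed singular policy but have a feasible point without an outward vector. If $\theta$ were an interior point of $\mathcal B$, then $\theta_\lambda\in\mathcal B$ for all $\lambda$ near $1$, contrary to the claim. So $\mathcal B$ has lower dimension, and Proposition 3.3 finishes the proof. ∎

### B.2 Proof of Theorem 4.2(1)

Write $\ell=\ell(\beta)$ and fix $\alpha$. If $\pi$ is singular and $x=V^\pi$, then some unit vector $y$ is orthogonal to $Z(x)$. Let $J$ be its support, and let $\beta_J$ consist of the corresponding rows of $\beta$.

For fixed $(x,y)$, this orthogonality imposes affine conditions on $r\in\mathbb R^{nk}$. Use as coordinates the rewards $r(\cdot,a_1)$ and the differences $r(\cdot,a)-r(\cdot,a_1)$. Orthogonality to the vectors (1) imposes $(k-1)\operatorname{rank}\beta_J$ independent conditions on the differences. The equation $y^\top(Q_{a_1}(x)-x)=0$ imposes one more condition, on $r(\cdot,a_1)$.

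The pairs $(x,y)$ with support $J$ form a set of dimension $n+|J|-1$. The rewards that admit such a pair therefore form a set of dimension less than $nk$, provided that
$$(k-1)\operatorname{rank}\beta_J\ge n+|J|-1.$$
If the rank is one, the rows of $\beta_J$ are equal, because they are proportional probability vectors. Then $|J|\le\ell$, and the inequality follows from $k\ge n+\ell$. If the rank is at least two, the left side is at least $2n$.

This holds for every $\alpha$ and $J$. So for generic $(\alpha,r)$ no policy is singular, and Theorem 4.1(2) applies. ∎

### B.3 Proof of Theorem 4.2(2)

Number the states so that $1,\dots,\ell$ have the same observation distribution. Suppose that $y\neq0$ is supported on these states and that $y^\top Q_a(x)$ does not depend on $a$. Then $y$ is orthogonal to the vectors (1), so every policy with value $x$ is singular. By Theorem 4.1(1), it suffices to find such a $y$ at the value of a fully mixed policy.

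If $k\le\ell$, these are $k-1$ homogeneous linear equations in $\ell$ unknowns, and a solution always exists.

Now assume $\ell<k\le n+\ell-1$. Put $q=k-\ell$ and $c=\min(n-1,k-1)$, so that $q\le c$ and $\ell-1\le c$. Let $t\in\mathbb R^{k-1}$ be affine coordinates on the simplex of observation-independent policies, with $t=0$ at the uniform policy. Define the actions as the vertices of the affine family
$$r^t=\sum_{j=1}^ct_je_{j+1},\qquad P^t=\frac1n\mathbf 1\mathbf 1^\top+\eta\sum_{j=1}^qt_{\ell-1+j}\,e_1(e_{j+1}-e_1)^\top.$$
For small $\eta>0$, all transition probabilities are positive.

Take $y=e_1+\sum_{s=2}^\ell y_se_s$. The required condition is the system
$$E_i:=y^\top(\partial_{t_i}R)(V^t,t)=0,\qquad1\le i\le k-1,$$
where $\partial_{t_i}$ acts on the policy argument only. For our model,
$$E_i=y_{i+1}\quad(i<\ell),\qquad E_{\ell-1+j}=\gamma\eta\,(V^t_{j+1}-V^t_1)\quad(1\le j\le q).$$
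The Bellman equation gives $V^t_{j+1}-V^t_1=t_j+O(\|t\|^2)$. Thus $(t,y)=(0,e_1)$ is a solution, and the Jacobian there with respect to $(y_2,\dots,y_\ell,t_1,\dots,t_q)$ is diagonal and invertible.

The system depends smoothly on $(\alpha,r)$. By the implicit function theorem, all nearby parameters have a solution with $t$ near $0$, and the corresponding policy is fully mixed. ∎

## Appendix C. Proof of Theorem 5.1

We begin with a stability lemma. Its last sentence specifies the form in which we use it.

**Lemma C.1.** *Let $K$ be a compact convex set with nonempty interior, and let $F$ be $C^1$ near $K$. Suppose that for each $t\in K$ with $F(t)=0$ there is $p\in K$ with $\nabla F(t)^\top(p-t)>0$. Then*
$$\operatorname{int}K'\cap\{F'>0\}\simeq\operatorname{int}K\cap\{F>0\}$$
*for all pairs $(K',F')$ close enough to $(K,F)$. Here $K'$ is compact and convex, and closeness is measured in Hausdorff distance and in $C^1$ on a fixed neighborhood of $K$.*

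*Proof.* The points $p$ can be taken in $\operatorname{int}K$. A partition of unity gives a smooth map $p(\cdot)$, with values in a compact convex set $C\subset\operatorname{int}K$, such that $\nabla F(t)^\top(p(t)-t)>0$ on $K\cap\{F=0\}$. For nearby $(K',F')$, we still have $C\subset\operatorname{int}K'$, and the same inequality holds for $F'$ on $K'\cap\{F'=0\}$.

Let $\Psi_s$ be the flow of $p(t)-t$. It satisfies $\Psi_s(t)\in e^{-s}t+(1-e^{-s})C$. So for $s>0$ it maps $K\cap\{F\ge0\}$ into $W=\operatorname{int}K\cap\{F>0\}$. Likewise it maps $K'\cap\{F'\ge0\}$ into the corresponding set $W'$.

The compact set $\Psi_1(K\cap\{F\ge0\})\subset W$ lies in $W'$ when $(K',F')$ is close enough. Also, $\Psi_1$ maps a neighborhood of $K\cap\{F\ge0\}$ into $W$, and this neighborhood contains $W'$ when $(K',F')$ is close enough. We obtain maps $\Psi_1:W\to W'$ and $\Psi_1:W'\to W$. Both compositions equal $\Psi_2$, which the flow deforms to the identity within each set. ∎

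Put $d=n-2$.

**Step 1: A sum of ridge functions.** The polyhedron $X$ has a smooth compact regular neighborhood (Hirsch, 1962). Choose $L$ so that this neighborhood lies in $\{\|\xi\|<L\}$. Approximate a smooth defining function of it in $C^1$ by a polynomial $\psi$ on the cube $[-L-1,L+1]^d$. Within this cube, we may assume that:

- $0$ is a regular value of $\psi$;
- $\{\psi\ge0\}\subset\{\|\xi\|<L\}$;
- $\{\psi>0\}\simeq X$.

Powers of linear forms with nonnegative coefficients span all polynomials. So we can write
$$\psi(\xi)=\sum_{g\in G}p_g(g^\top\xi),$$
where the $p_g$ are univariate polynomials and $G$ is a finite set of nonnegative unit vectors containing $e_1,\dots,e_d$.

Choose an even $C^2$ function $\kappa$ with $\kappa(z)=z^2/2$ for $|z|\le L$, with $0<\kappa''<1$ for $L<|z|<L+3$, and with $\kappa''=0$ for $|z|\geq L+3$. Let $\chi$ be a smooth cutoff equal to $1$ on $|z|\le L+1$ and supported in $|z|\le L+2$. For small $\varepsilon>0$, the functions $f_g=\kappa+\varepsilon\chi p_g$ are convex. Set
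$$H(\xi)=\sum_gf_g(g^\top\xi),\qquad\Gamma=\sum_ggg^\top,\qquad q^*(\xi)=\tfrac12\xi^\top\Gamma\xi.$$

If $|g^\top\xi|\le L+1$ for all $g$, then $\xi$ is in the cube and $H-q^*\le\varepsilon\psi$, with equality when $\|\xi\|\le L$. Otherwise some term $z^2/2-\kappa(z)$ exceeds a fixed positive constant, and $H-q^*<0$ for small $\varepsilon$. Consequently,
$$\{H>q^*\}\simeq X,\qquad\text{and $0$ is a regular value of }H-q^*.\tag{4}$$

**Step 2: A zonoid and a paraboloid.** There are constants $a_g,b_g$ with
$$f_g(z)=\tfrac12\int|z-s|\,f_g''(s)\,ds+a_gz+b_g.$$
Let $K_0\subset\mathbb R^d\times\mathbb R$ be the convex body with support function
$$(\xi,\zeta)\mapsto\sum_g\Big(\tfrac12\int|g^\top\xi-s\zeta|\,f_g''(s)\,ds+a_g\,g^\top\xi+b_g\zeta\Big).$$
Its support function at $(\xi,1)$ is $H(\xi)$. Taking Riemann sums shows that $K_0$ is a Hausdorff limit of zonotopes whose generators are positive multiples of vectors $(g,-s)$ with $|s|\le L+3$. These vectors span $\mathbb R^{d+1}$, so $K_0$ has interior.

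For $(w,b)\in\mathbb R^d\times\mathbb R$, define
$$F_0(w,b)=b+\tfrac12w^\top\Gamma^{-1}w=\max_\xi\big(b+\xi^\top w-q^*(\xi)\big).$$
Consider the open set
$$\{(w,b,\xi):(w,b)\in\operatorname{int}K_0,\ b+\xi^\top w>q^*(\xi)\}.$$
It has convex fibers over $(w,b)$ and over $\xi$. Its two projections are $\operatorname{int}K_0\cap\{F_0>0\}$ and $\{H>q^*\}$. By (F1) and (4),
$$\operatorname{int}K_0\cap\{F_0>0\}\simeq X.$$

The set $\operatorname{int}K_0\cap\{F_0<0\}$ is convex. It contains the center of $K_0$ for small $\varepsilon$, because at $\varepsilon=0$ that center is $(0,\sum_gb_g)$ with every $b_g<0$.

We check the hypothesis of Lemma C.1 for $F_0$ and for $-F_0$. For $-F_0$, take $p$ to be the center and use the convexity of $F_0$. For $F_0$, suppose that $(w,b)\in K_0$ is a zero of $F_0$ that maximizes over $K_0$ the linear form $\nabla F_0(w,b)=(\xi,1)$, where $\xi=\Gamma^{-1}w$. Then
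$$H(\xi)=\xi^\top w+b=q^*(\xi),\qquad\nabla H(\xi)=w=\nabla q^*(\xi).$$
This contradicts (4).

Put $K=K_0\times[-1,1]\subset\mathbb R^n$, with coordinates $(w,b,z)$, and regard $F_0$ as a function on $\mathbb R^n$. Applying Lemma C.1 to both signs gives
$$\operatorname{int}K'\cap\{F'\ne0\}\simeq X\sqcup\{\mathrm{pt}\}\quad\text{for all }(K',F')\text{ near }(K,F_0).\tag{5}$$
Fix a zonotope $\widehat K$ strictly within this tolerance, with generators that are positive multiples of vectors $(g,-s,0)$ or of $e_n$.

**Step 3: A Bellman system.** Write $u_s=x_s-x_n$ and $\bar u=(u_1,\dots,u_d)$. Define affine functions of $x$ by
$$D_s=1-\tfrac12(\Gamma^{-1}\bar u)_s\quad(s\le d),\qquad D_{d+1}=1,\qquad D_n=u_{d+1}-\sum_{i\le d}u_i.$$
For $t\in\mathbb R^n$, give state $s$ the reward $t_sD_s(0)$ and the transition row $\frac1n\mathbf 1+t_s\nabla D_s/\gamma$. The entries of each $\nabla D_s$ sum to zero, so these are positive probability vectors for small $t$. The Bellman equation is
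$$x_s-\frac\gamma n\sum_jx_j=t_sD_s(x),\qquad s=1,\dots,n.$$
Subtracting the last equation gives $u_s=t_sD_s-t_nD_n$.

Substitute
$$t=\Lambda_\sigma(w,b,z)=\Big(\sigma w,\ \sigma\sum_iw_i+\sigma^2b,\ \sigma^2z\Big).$$
On bounded sets of $(w,b,z)$, the solution satisfies $x=O(\sigma)$, so $t_nD_n=O(\sigma^3)$. Therefore
$$u_i=\sigma w_i-\tfrac{\sigma^2}2w_i(\Gamma^{-1}w)_i+O(\sigma^3)\quad(i\le d),\qquad u_{d+1}=\sigma\sum_iw_i+\sigma^2b+O(\sigma^3).$$
It follows that $D_n=\sigma^2F_0(w,b)+O(\sigma^3)$. The solution is analytic in $(\sigma,w,b,z)$ near $\sigma=0$. Hence $D_n/\sigma^2\to F_0$ in $C^1$ on a neighborhood of $K$, while $D_s\to1$ for $s<n$.

Fix $\sigma<1/(L+3)$ so small that, on this neighborhood, all transition rows are positive, $D_s>0$ for $s<n$, and $D_n/\sigma^2$ is strictly within the tolerance of (5).

**Step 4: The POMDP.** Since $\sum_ig_i\ge1$, the vectors
$$\Lambda_\sigma(g,-s,0)=\Big(\sigma g,\ \sigma\sum_ig_i-\sigma^2s,\ 0\Big)$$
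are nonnegative. Thus
$$\Lambda_\sigma\widehat K=t^0+\sum_{o\in\mathcal O}[0,1]\,v_o$$
for a finite set $\mathcal O$ and nonnegative vectors $v_o$. Put $L_s=\sum_ov_{o,s}$, which is positive, and define $\beta(o|s)=v_{o,s}/L_s$.

In state $s$, let action $0$ have the reward and transitions of Step 3 at $t_s=t_s^0$, and let action $1$ have those at $t_s=t^0_s+L_s$. These values are attained on $\Lambda_\sigma\widehat K$, so the transitions are valid.

Let $\tau_s$ be the effective probability of action $1$ in state $s$. The affine map $t_s=t_s^0+L_s\tau_s$ identifies the effective policy polytope $\mathcal T=\beta[0,1]^{\mathcal O}$ with $\Lambda_\sigma\widehat K$. The action gap $\Delta_s(x)=Q_1(x)_s-Q_0(x)_s$ equals $L_sD_s(x)$.

**Step 5: The interior and its stability.** In any POMDP with two actions,
$$Z(x)=Q_0(x)-x+\operatorname{diag}(\Delta(x))\,\mathcal T.$$
By Lemma 3.1, $x\in\operatorname{int}\mathcal V$ exactly when all $\Delta_s(x)$ are nonzero and the vector with entries $(x_s-Q_0(x)_s)/\Delta_s(x)$ lies in $\operatorname{int}\mathcal T$. This formula gives a continuous inverse to $\tau\mapsto V^\tau$. Hence $\operatorname{int}\mathcal V$ is homeomorphic to
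$$\{\tau\in\operatorname{int}\mathcal T:\Delta_s(V^\tau)\ne0\text{ for all }s\}.$$

For our POMDP, and for every sufficiently small perturbation of $(\alpha,\beta,r)$, the gaps with $s<n$ are positive on $\mathcal T$. In the fixed coordinates $(w,b,z)$, the polytope $\mathcal T$ and the function $\Delta_n(V^\tau)/(L_n\sigma^2)$ remain within the tolerance of (5). Therefore $\operatorname{int}\mathcal V\simeq X\sqcup\{\mathrm{pt}\}$ throughout a neighborhood of the constructed parameters. ∎
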